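# A Minimax Theorem and an Exact Second-Order Cone Program for Robust Diagonal Control of Positive Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study positive linear systems in which a vector of drug doses, taken from a compact convex set, enters the diagonal of the dynamics linearly. The uncertainty is block diagonal and bounded in spectral norm. The structured singular value μ is known to be convex in the doses, and we strengthen this fact in two ways. First, we prove a minimax theorem. There is one constant perturbation against which no dosing schedule, even one chosen with full knowledge of the plant, achieves from a positive initial state a better growth rate than the best constant dose guarantees. The same holds for long-run disturbance attenuation, provided that a robustly stabilizing dose exists and the state does not grow exponentially. Second, for polyhedral dose constraints, we express the robust design problem exactly as a single second-order cone program of polynomial size. We also determine for which induced ℓ_r → ℓ_s norms on blocks of size at least 2 × 2 the minimax identity for the growth rate always holds.**

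## I. Introduction

Several hard control problems become tractable for positive systems. Diagonal storage functions certify the $\mathcal H_\infty$ norm [2], [3], and the structured singular value at zero frequency equals its scaled upper bound [4]. When the control acts on the diagonal, as in models of combination therapy for HIV, the dominant eigenvalue and the usual performance measures are convex in the control [5]–[8].

Colombino, Dhingra, Jovanović and Smith extended this convexity to uncertain systems. Their main result [1, Theorem 6] says that the scaled upper bound for μ is jointly convex in the doses and the logarithms of the scalings. They regard the resulting problem as having no standard conic form and treat it with subgradients and bisection. They leave time-varying doses open.

The closest result on time-varying doses is [9]. There, for an induced power norm with a dose penalty, constant inputs are shown to be optimal among bounded almost periodic open-loop signals. That result covers nominal systems and entrywise interval uncertainty, where one perturbation dominates all the others. Norm-bounded blocks have no dominating element. The worst perturbation depends on the dose, so one might expect to gain by identifying the plant and adapting to it. The minimax theorems for spectral radii in [10], [11] rest on independently chosen rows or a related order property, which spectral-norm balls lack.

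On the computational side, [12] reduces many design problems for positive systems, including robust stabilization, to geometric programs. Related cones of nonnegative polynomials have exact second-order cone lifts [13], [14]. Those lifts are built one circuit at a time. Here the circuits are directed cycles, and there may be exponentially many.

We show that, for the systems of [1], adaptation brings no long-run gain in the worst case. If each plant in the uncertainty set can be exponentially stabilized by a schedule of its own, then one constant dose stabilizes all of them. This is the case exactly when an explicit polynomial-size system of second-order cone constraints is feasible (Section IV). Section V derives the minimax statements for the growth rate, for μ and for robust performance. Section VI identifies the induced norms for which the minimax identity survives, and Section VII works out an example.

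*Notation*

Inequalities between vectors or matrices are entrywise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $\ell_r$ norm and $r'$ for the exponent conjugate to $r$. The symbols $\bar\sigma$, $\rho$ and $\lambda$ denote the largest singular value, the spectral radius and the largest real part of an eigenvalue. A matrix is Metzler if its off-diagonal entries are nonnegative.

## II. Problem setup

### A. The uncertain model

Following [1], consider

$$
\begin{aligned}
\dot x&=A(u)x+B_dd+\sum_{k=1}^N B_kq_k,\qquad A(u):=A-\sum_{l=1}^m u_lD_l,\\
z&=C_zx,\qquad p_k=C_kx,\qquad q_k=\Delta_k(p_k).
\end{aligned}\tag{1}
$$

In the therapy application, $x\in\mathbb R^n$ lists the mutant populations, $u$ lists the doses, $d$ is a disturbance and $z$ is the output to be kept small.

*Assumption 1:* The matrix $A$ is Metzler, the $D_l$ are diagonal, and $B_d,C_z,B_k,C_k$ are nonnegative. The dose set $\mathcal U\subset\mathbb R^m$ is nonempty, compact and convex. The blocks $\Delta_k$ may be nonlinear, dynamic and time-varying, subject to

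$$
\int_0^T|q_k|^2dt\le\int_0^T|p_k|^2dt\qquad\text{for all }T\ge0.\tag{2}
$$

Condition (2) includes the three types of uncertainty in [1]. Blocks may be rectangular, and no irreducibility is assumed.

Let $\boldsymbol\Delta$ be the set of constant matrices $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_N)\ge0$ with $\bar\sigma(\Delta_k)\le1$. Let $\boldsymbol\Delta_1$ be the subset in which every block has rank at most one. For levels $\gamma_1,\dots,\gamma_N>0$ put

$$
A^\gamma_\Delta(u):=A(u)+\sum_k\gamma_k^{-1}B_k\Delta_kC_k,
$$

and write $A_\Delta(u)$ when all levels equal one. Collect the $B_k$ and $C_k$ in matrices $B$ and $C$, and let $M(u):=-CA(u)^{-1}B$. A constant dose is assessed by

$$
\begin{aligned}
\Lambda(u)&:=\max_{\Delta\in\boldsymbol\Delta}\lambda(A_\Delta(u)),\qquad
\mu(u):=\max_{\Delta\in\boldsymbol\Delta}\rho(M(u)\Delta),\\
J(u)&:=\max_{\Delta\in\boldsymbol\Delta}\|C_z(sI-A_\Delta(u))^{-1}B_d\|_{\mathcal H_\infty}.
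\end{aligned}\tag{3}
$$

We set $\mu(u)=\infty$ unless $A(u)$ is Hurwitz, and $J(u)=\infty$ unless $\Lambda(u)<0$. By the Perron–Frobenius theorem, $\mu(u)$ is the structured singular value used in [1]. The infima of (3) over $\mathcal U$ are denoted by $\Lambda^\star$, $\mu^\star$ and $J^\star$.

### B. Time-varying doses

*Definition 1:* A *schedule* is a locally integrable signal $u:[0,\infty)\to\mathbb R^m$ whose running average $\bar u(T):=\frac1T\int_0^Tu\,dt$ satisfies $\operatorname{dist}(\bar u(T),\mathcal U)\to0$.

Every measurable signal with values in $\mathcal U$ is a schedule, and so is a pulsed therapy that meets the constraints only on average. A feedback, adaptive or anticipating rule that respects the constraints produces a schedule along each trajectory. Lower bounds for all schedules therefore apply to all such rules.

*Problem 1:* Decide whether schedules that depend on $\Delta$ and $d$ can improve on $\Lambda^\star$ or $J^\star$, and express $\Lambda^\star$, $\mu^\star$ and $J^\star$ by conic programs.

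## III. Preliminaries

### A. Metzler matrices

*Proposition 1 ([15]):* Let $G$ be Metzler.

1. $\lambda(G)$ is an eigenvalue of $G$ with a nonnegative eigenvector.
2. $G$ is Hurwitz if and only if $Gx<0$ for some $x>0$.
3. For $E\ge0$, the matrix $G+E$ is Hurwitz if and only if $G$ is Hurwitz and $\rho(-G^{-1}E)<1$.

### B. A conic description of diagonal scalings

The next construction combines repeated squaring from shortest-path algorithms with the tower of geometric means of [16]. Let $\nu\ge2$ and $L:=\lceil\log_2\nu\rceil$. Consider matrices $S^0,\dots,S^L\in\mathbb R^{\nu\times\nu}$ such that

$$
\begin{aligned}
&S^\ell\ge0,\quad S^\ell_{ii}=1&&(0\le\ell\le L,\ \text{all }i),\\
&(S^\ell_{ij})^2\le S^{\ell-1}_{ik}S^{\ell-1}_{kj}&&(1\le\ell\le L,\ \text{all }i,j,k).
\end{aligned}\tag{4}
$$

Each quadratic inequality is a three-dimensional rotated second-order cone constraint.

*Proposition 2:* For each $y\in\mathbb R^\nu$, system (4) has a solution with $S^0_{ij}=\exp(y_i-y_j)$. Conversely, for each solution of (4) there is a $y\in\mathbb R^\nu$ with $S^0_{ij}\ge\exp(y_i-y_j)$ for all $i,j$.

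*Proof:* For the first claim take $S^\ell_{ij}=\exp(2^{-\ell}(y_i-y_j))$.

For the converse, induction on $\ell$ shows that every index sequence $i_0,\dots,i_{2^\ell}$ satisfies

$$
\big(S^\ell_{i_0i_{2^\ell}}\big)^{2^\ell}\le\prod_{a=1}^{2^\ell}S^0_{i_{a-1}i_a}.
$$

A simple cycle has length at most $\nu\le2^L$. Repeating an index pads it to length $2^L$ without changing its product. Since $S^L_{ii}=1$, the product of $S^0$ around every cycle is at least one. Cycles of length two give $S^0>0$.

The weights $\log S^0_{ij}$ thus have no negative cycle. Let $y_i$ be the least weight of a walk starting at $i$, the empty walk included. Then $y_i$ is finite and $y_i\le\log S^0_{ij}+y_j$. ■

### C. Lower bounds along schedules

For a probability vector $(\pi_1,\dots,\pi_n)$ and $x>0$, define

$$
V(x):=\sum_{i=1}^n\pi_i\log x_i\le\log|x|.
$$

The derivative of $V$ along a linear system is the expression in the Donsker–Varadhan formula [17]. Related averaging and Lyapunov arguments for time-varying systems without uncertainty appear in [18], [19].

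*Proposition 3:* Let $E\ge0$ be a matrix, $f\ge0$ a vector and $\varphi$ a continuous function such that

$$
\nabla V(x)^T\big((A(u)+E)x+f\big)\ge\varphi(x)\qquad\text{for all }x>0,\ u\in\mathcal U.\tag{5}
$$

Then there is a constant $\kappa$ such that, for every schedule and every $x(0)>0$, the solution of $\dot x=(A(u(t))+E)x+f$ satisfies

$$
\log|x(T)|\ge V(x(0))+\int_0^T\varphi(x)\,dt-\kappa T\operatorname{dist}(\bar u(T),\mathcal U).\tag{6}
$$

*Proof:* The solution stays positive, because $\dot x_i\ge A(u(t))_{ii}x_i$ as long as $x\ge0$. The numbers $h_l:=\nabla V(x)^TD_lx=\sum_i\pi_i(D_l)_{ii}$ do not depend on $x$. For any fixed $\hat u\in\mathcal U$, (5) therefore gives $\dot V\ge\varphi(x)-h^T(u(t)-\hat u)$ almost everywhere. Integrate, let $\hat u$ be the point of $\mathcal U$ nearest to $\bar u(T)$, and take $\kappa=|h|$. ■

## IV. Robust and plantwise stabilizability coincide

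We attach a weighted directed graph to (1). Its node set $\mathcal V$ consists of the states $1,\dots,n$, an *input node* for each component of each $q_k$, and an *output node* for each component of each $p_k$. Its edge set $\mathcal E$ contains

- an edge from state $j$ to state $i$ for each $A_{ij}>0$ with $i\ne j$;
- an edge from input node $j$ of block $k$ to state $i$ for each $(B_k)_{ij}>0$;
- an edge from state $j$ to output node $i$ of block $k$ for each $(C_k)_{ij}>0$.

An edge $e$ has tail $e^-$, head $e^+$ and weight $g_e$ equal to the corresponding matrix entry. Each node $j$ has a label $[j]$ and a budget $b_j$. For a state, $[j]:=j$ and $b_j:=-2A(u)_{jj}$. For an input or output node of block $k$, $[j]:=n+k$ and $b_j:=\gamma_k$.

With $\nu:=n+N$, consider the constraints

$$
\sum_{e:\,e^-=j}\alpha_e+\sum_{e:\,e^+=j}\beta_e<b_j\qquad(j\in\mathcal V),\tag{7a}
$$

$$
\alpha_e,\beta_e\ge0,\qquad\big(g_eS^0_{[e^+][e^-]}\big)^2\le\alpha_e\beta_e\qquad(e\in\mathcal E),\tag{7b}
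$$

$$
S^0,\dots,S^L\ \text{satisfy (4)}.\tag{7c}
$$

They contain at most $|\mathcal E|+\nu^3\lceil\log_2\nu\rceil$ three-dimensional cones. The doses and the levels appear only in (7a), and they appear affinely.

*Theorem 4:* Let Assumption 1 hold and fix $\gamma_1,\dots,\gamma_N>0$. The following are equivalent.

1. System (7) is feasible for some $u\in\mathcal U$.
2. Some $u\in\mathcal U$ makes $A^\gamma_\Delta(u)$ Hurwitz for all $\Delta\in\boldsymbol\Delta$.
3. For each $\Delta\in\boldsymbol\Delta_1$ there are a schedule and an $x(0)>0$ for which the solution of $\dot x=A^\gamma_\Delta(u(t))x$ satisfies $\liminf_{T\to\infty}\frac1T\log|x(T)|<0$.

Each outcome has a certificate.

(a) If (7) is feasible at $u$, there are a diagonal $P\succ0$ and numbers $\varepsilon,\theta_k>0$ such that, for all real vectors $x$ and $q_k$,

$$
2x^TP\Big(A(u)x+\sum_kB_kq_k\Big)+\varepsilon x^TPx\le\sum_k\theta_k\big(\gamma_k|q_k|^2-\gamma_k^{-1}|C_kx|^2\big).\tag{8}
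$$

(b) If (7) is infeasible for every $u\in\mathcal U$, there are $\Delta^\star\in\boldsymbol\Delta_1$ and a probability vector $\pi$ such that

$$
\nabla V(x)^TA^\gamma_{\Delta^\star}(u)\,x\ge0\qquad\text{for all }x>0,\ u\in\mathcal U.\tag{9}
$$

*Proof:* By Proposition 2, system (7) is feasible at $u$ exactly when there are $y\in\mathbb R^\nu$ and $\alpha,\beta\ge0$ satisfying (7a) and

$$
g_e(y):=g_e\exp\big(y_{[e^+]}-y_{[e^-]}\big)\le\sqrt{\alpha_e\beta_e}\qquad(e\in\mathcal E).\tag{10}
$$

Condition (10) is convex in $(y,\alpha,\beta)$.

*Step 1: proof of (a).* Put $P_{ii}:=\exp(2y_i)$ and $\theta_k:=\exp(2y_{n+k})$, and let $\varepsilon$ be the smallest slack in (7a). Define $\xi\in\mathbb R^{\mathcal V}$ to equal $P^{1/2}x$ on the states, $\theta_k^{1/2}q_k$ on the input nodes of block $k$, and $\theta_k^{1/2}C_kx/\gamma_k$ on its output nodes. By (10) and (7a),

$$
2\sum_eg_e(y)\xi_{e^-}\xi_{e^+}\le\sum_e\big(\alpha_e\xi_{e^-}^2+\beta_e\xi_{e^+}^2\big)\le\sum_jb_j\xi_j^2-\varepsilon x^TPx.
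$$

If $A^\circ$ denotes the off-diagonal part of $A$, then

$$
\begin{aligned}
2\sum_eg_e(y)\xi_{e^-}\xi_{e^+}&=2x^TP\Big(A^\circ x+\sum_kB_kq_k\Big)+2\sum_k\theta_k\gamma_k^{-1}|C_kx|^2,\\
\sum_jb_j\xi_j^2&=-2x^TP(A(u)-A^\circ)x+\sum_k\theta_k\big(\gamma_k|q_k|^2+\gamma_k^{-1}|C_kx|^2\big).
\end{aligned}
$$

Substitution gives (8).

*Step 2: separation.* Suppose that (7) is infeasible for every $u\in\mathcal U$. Let $\Omega$ be the set of $\omega\in\mathbb R^{\mathcal V}$ such that

$$
\omega_j>\sum_{e^-=j}\alpha_e+\sum_{e^+=j}\beta_e-b_j\qquad(j\in\mathcal V)
$$

for some $u\in\mathcal U$ and some $(y,\alpha,\beta)$ satisfying (10). This set is nonempty and convex, and it does not contain the origin. Hence there is a nonzero $\pi\in\mathbb R^{\mathcal V}$ with $\pi^T\omega\ge0$ on $\Omega$. Since $\Omega$ is closed under adding nonnegative vectors, $\pi\ge0$.

The infimum of $\pi_{e^-}\alpha_e+\pi_{e^+}\beta_e$ subject to (10) is $2g_e(y)\sqrt{\pi_{e^-}\pi_{e^+}}$, also when one of the two multipliers vanishes. Let $v_k$ and $w_k$ be the vectors with entries $\sqrt{\pi_j}$ on the input and output nodes of block $k$, respectively. We obtain, for all $u\in\mathcal U$ and $y\in\mathbb R^\nu$,

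$$
\sum_{i=1}^n\pi_iA(u)_{ii}+\sum_eg_e(y)\sqrt{\pi_{e^-}\pi_{e^+}}\ge\sum_k\frac{\gamma_k}2\big(|v_k|^2+|w_k|^2\big).\tag{11}
$$

Every edge touches a state. If $\pi$ vanished on all states, the left side of (11) would be zero and the right side positive. We may therefore normalize so that $\sum_{i=1}^n\pi_i=1$, and we use these weights in $V$.

*Step 3: choosing the scalings from the state.* Fix $x>0$ and $\tau_1,\dots,\tau_N>0$. In (11) choose

$$
\exp(y_i)=\sqrt{\pi_i}/x_i\quad\text{if }\pi_i>0,\qquad\exp(y_{n+k})=1/\tau_k,
$$

and let the remaining $y_i$ be arbitrary. Edges of the three types then contribute

$$
\frac{\pi_i}{x_i}A_{ij}x_j,\qquad\tau_k\frac{\pi_i}{x_i}(B_k)_{ij}(v_k)_j,\qquad\tau_k^{-1}(w_k)_i(C_k)_{ij}x_j,
$$

unless they touch a state with zero multiplier. Such an edge contributes zero, which is at most the displayed value. Put

$$
X_k:=\nabla V(x)^TB_kv_k\ge0,\qquad Y_k:=w_k^TC_kx\ge0,\qquad c_k:=|v_k||w_k|.
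$$

Since $|v_k|^2+|w_k|^2\ge2c_k$, inequality (11) yields

$$
\nabla V(x)^TA(u)x+\sum_k\big(\tau_kX_k+\tau_k^{-1}Y_k-\gamma_kc_k\big)\ge0.\tag{12}
$$

Taking the infimum over the $\tau_k$ gives, for all $x>0$ and $u\in\mathcal U$,

$$
\nabla V(x)^TA(u)x+\sum_k\big(2\sqrt{X_kY_k}-\gamma_kc_k\big)\ge0.\tag{13}
$$

*Step 4: proof of (b).* Set $\Delta_k^\star:=v_kw_k^T/c_k$ if $c_k>0$, and $\Delta_k^\star:=0$ otherwise. Then $\Delta^\star\in\boldsymbol\Delta_1$, and it depends on neither $x$ nor $u$. If $c_k>0$, the arithmetic–geometric mean inequality gives

$$
2\sqrt{X_kY_k}-\gamma_kc_k\le\frac{X_kY_k}{\gamma_kc_k}=\gamma_k^{-1}\nabla V(x)^TB_k\Delta_k^\star C_kx.
$$

If $c_k=0$, then $X_kY_k=0$, and the first and last expressions both vanish. Thus (13) implies (9).

*Step 5: the equivalence.* With $q_k=\gamma_k^{-1}\Delta_kC_kx$, the right side of (8) is nonpositive, so 1) implies 2). A constant schedule shows that 2) implies 3). If 1) fails, then (9) and Proposition 3 give $\liminf\frac1T\log|x(T)|\ge0$ for the plant $\Delta^\star$, every schedule and every $x(0)>0$. Hence 3) fails. ■

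*Remark 1:* For a fixed dose, it is known that diagonal quadratic certificates are exact and that nonnegative constant perturbations are worst [2], [4]. The splitting into $\alpha_e$ and $\beta_e$ is scaled diagonal dominance, as used in [3], [20]. The new parts of Theorem 4 are that one perturbation serves against all doses and schedules, and that the scalings are removed exactly at polynomial cost.

*Corollary 5:* Under Assumption 1, for every dose $u$, every $a\in\mathbb R$ and every $\gamma>0$:

1. $\Lambda(u)<a$ if and only if (7) is feasible with $A-aI$ in place of $A$ and all levels equal to one.
2. $\mu(u)<\gamma$ if and only if (7) is feasible with all levels equal to $\gamma$.
3. $J(u)<\gamma$ if and only if (7) is feasible with the additional block $(B_{N+1},C_{N+1}):=(B_d,C_z)$ and levels $(1,\dots,1,\gamma)$.

If $\mathcal U$ is a polytope given by linear inequalities, each of $\Lambda^\star$, $\mu^\star$ and $J^\star$, when finite, is the optimal value of one second-order cone program of polynomial size.

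*Proof:* Apply Theorem 4 with $\mathcal U=\{u\}$. Item 1 is immediate, and item 2 follows from Proposition 1.

If $J(u)<\gamma$, the small-gain theorem gives statement 2) of Theorem 4 for the augmented system. Conversely, feasibility persists when $\gamma$ is slightly decreased, because (7a) is strict. Inequality (8) with $q_k=\Delta_kC_kx$ for $k\le N$ and $q_{N+1}=d$ then gives stability and, after integration, $J(u)<\gamma$.

For the last claim, minimize $a$ or $\gamma$ subject to (7) and $u\in\mathcal U$. Replacing $<$ by $\le$ in (7a) does not change the infimum, since a proper convex combination of a feasible point and a strictly feasible point is strictly feasible. ■

*Remark 2:* The convexity theorem of [1] follows. For a block scaling $\mathrm e^Y$, merge all channels into one block with matrices $B\mathrm e^{-Y}$ and $\mathrm e^YC$. The value of μ for this single block is $\bar\sigma(\mathrm e^YM(u)\mathrm e^{-Y})$. By Corollary 5, its strict epigraph in $(u,Y)$ is a projection of the set defined by (7a) and (10). That set is convex, because $\log g_e$ is affine in $Y$.

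## V. Optimality of constant doses

We now apply the certificate (b) at the optimal level itself.

*Theorem 6:* Let Assumption 1 hold.

1) There is a $\Delta^\star\in\boldsymbol\Delta_1$ such that, for $d=0$, every schedule and every $x(0)>0$, the solution of (1) with $\Delta=\Delta^\star$ satisfies $\liminf_{T\to\infty}\frac1T\log|x(T)|\ge\Lambda^\star$. In particular,

$$
\min_{u\in\mathcal U}\max_{\Delta\in\boldsymbol\Delta}\lambda(A_\Delta(u))=\max_{\Delta\in\boldsymbol\Delta}\min_{u\in\mathcal U}\lambda(A_\Delta(u)).\tag{14}
$$

2) If $\mu^\star<\infty$, then $\mu^\star=\max_{\Delta\in\boldsymbol\Delta_1}\inf_u\rho(M(u)\Delta)$, where $u$ ranges over the doses in $\mathcal U$ for which $A(u)$ is Hurwitz.

3) Let $J^\star<\infty$. For each $\gamma>J^\star$ there are a constant dose in $\mathcal U$ and a matrix $P\succ0$ such that all solutions of (1)–(2) satisfy

$$
x(T)^TPx(T)+\int_0^T|z|^2dt\le x(0)^TPx(0)+\gamma^2\int_0^T|d|^2dt.\tag{15}
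$$

Conversely, there are $\Delta^\star\in\boldsymbol\Delta_1$ and a constant unit vector $d^\star\ge0$ with the following property. For every schedule and every $x(0)>0$, if the solution of (1) with $\Delta=\Delta^\star$ and $d=d^\star$ satisfies $\limsup_{T\to\infty}\frac1T\log|x(T)|\le0$, then

$$
\liminf_{T\to\infty}\frac1T\int_0^T|z|\,dt\ge J^\star.\tag{16}
$$

*Proof:* 1) Statement 2) of Theorem 4 fails for $A-\Lambda^\star I$ with unit levels. Since $\nabla V(x)^Tx=1$, inequality (9) becomes $\nabla V(x)^TA_{\Delta^\star}(u)x\ge\Lambda^\star$. Proposition 3 gives the growth bound. Constant schedules then give $\lambda(A_{\Delta^\star}(u))\ge\Lambda^\star$ on $\mathcal U$, which is the nontrivial inequality in (14).

2) The right side is at most $\mu^\star$, so assume $\mu^\star>0$. By Corollary 5, system (7) with all levels equal to $\mu^\star$ is infeasible on $\mathcal U$. By (9) and item 2 of Proposition 1, the matrix $A(u)+B\Delta^\star C/\mu^\star$ is not Hurwitz for any $u\in\mathcal U$. Item 3 of that proposition gives $\rho(M(u)\Delta^\star)\ge\mu^\star$ whenever $A(u)$ is Hurwitz.

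3) Choose $u\in\mathcal U$ with $J(u)<\gamma$. Integrating (8) for the augmented system, using (2) and rescaling $P$ gives (15).

For the converse we may assume $J^\star>0$. The augmented system (7) with levels $(1,\dots,1,J^\star)$ is infeasible on $\mathcal U$, so (13) holds for it. Apply Step 4 to the first $N$ blocks only. Dropping the index $N+1$, we obtain

$$
\nabla V(x)^TA_{\Delta^\star}(u)x+2\sqrt{XY}\ge cJ^\star\qquad(x>0,\ u\in\mathcal U),
$$

where $X=\nabla V(x)^TB_dv$, $Y=w^TC_zx$ and $c=|v||w|$.

If $c=0$, then $XY=0$, and no dose in $\mathcal U$ makes $A_{\Delta^\star}(u)$ Hurwitz. This contradicts $J^\star<\infty$, so $c>0$. Put $d^\star:=v/|v|$. Then

$$
2\sqrt{XY}\le X/|v|+|v|Y\le\nabla V(x)^TB_dd^\star+c|C_zx|.
$$

Hence (5) holds with $E=B\Delta^\star C$, $f=B_dd^\star$ and $\varphi(x)=c(J^\star-|C_zx|)$. Proposition 3 gives

$$
\int_0^T|z|\,dt\ge J^\star T-\frac1c\Big(\log|x(T)|-V(x(0))+\kappa T\operatorname{dist}(\bar u(T),\mathcal U)\Big),\tag{17}
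$$

and (16) follows. ■

For disturbances of at most unit power, (15) keeps the growth of the state subexponential and the long-run root mean square of $z$ at most $\gamma$. By (16) and the Cauchy–Schwarz inequality, no schedule with subexponential state growth brings that root mean square below $J^\star$ against $(\Delta^\star,d^\star)$. If $u(t)\in\mathcal U$ and the state is bounded, (17) says more: the total saving relative to $J^\star T$ is bounded above uniformly in $T$.

## VI. Other induced norms

The worst-case growth rate is convex in $u$ for every compact set of nonnegative perturbations [5]. The next result shows that (14) is a finer property than convexity.

*Theorem 7:* Fix block sizes, each at least $2\times2$, and exponents $r_k,s_k\in[1,\infty]$. Replace $\boldsymbol\Delta$ by the set of nonnegative block-diagonal matrices with $\|\Delta_kp\|_{s_k}\le\|p\|_{r_k}$ for all $p$ and $k$. Then (14) holds for all $n$, all system matrices and all dose sets allowed by Assumption 1 if and only if

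$$
\max_kr_k\le\min_ks_k.\tag{18}
$$

*Proof: Sufficiency.* Suppose first that some $r\in(1,\infty)$ satisfies $r_k\le r\le s_k$ for all $k$. Shift $A$ so that the left side of (14) is zero. For $\pi\in\mathbb R^{\mathcal V}$ with $\pi\ge0$, let $v_k$ have the entries $\pi_j^{1/r}$ on the input nodes of block $k$, and let $w_k$ have the entries $\pi_j^{1/r'}$ on its output nodes. Define

$$
\Phi(\pi;u,y):=\sum_{i=1}^n\pi_iA(u)_{ii}+\sum_eg_e(y)\pi_{e^-}^{1/r}\pi_{e^+}^{1/r'}-\sum_k\Big(\frac{\|v_k\|_{s_k}^r}{r}+\frac{\|w_k\|_{r_k'}^{r'}}{r'}\Big).
$$

This function is continuous, convex in $(u,y)$ and positively homogeneous in $\pi$. It is also concave in $\pi$. Indeed, the numerators in the last sum are the $\ell_{s_k/r}$ and $\ell_{r_k'/r'}$ norms of subvectors of $\pi$, and both exponents are at least one.

We claim that for each $u\in\mathcal U$ and each $y$, some $\pi\ne0$ gives $\Phi\ge0$. Replacing $g_e$ by $g_e(y)$ changes every $A_\Delta(u)$ by a diagonal similarity, so we may take $y=0$. Choose an admissible $\Delta$ with $\lambda(A_\Delta(u))\ge0$ and a corresponding eigenvector $x\ge0$. Put $\pi_i=x_i^r$, $v_k=\Delta_kC_kx$ and $t_k=\|C_kx\|_{r_k}$. By duality of norms there is a $w_k\ge0$ with $\|w_k\|_{r_k'}=t_k^{r-1}$ and $w_k^TC_kx=t_k^r$. These choices determine $\pi$, and

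$$
\Phi=\lambda(A_\Delta(u))\sum_ix_i^r+\frac1r\sum_k\big(t_k^r-\|v_k\|_{s_k}^r\big)\ge0.
$$

Sion's theorem [21] permits the exchange of supremum and infimum for a continuous concave–convex function on a product of convex sets, one of which is compact. Apply it with $\pi$ in the unit simplex, where the supremum is attained by upper semicontinuity. We obtain a single $\pi\ne0$ with $\Phi(\pi;u,y)\ge0$ for all $u\in\mathcal U$ and all $y$.

Normalize $\pi$ as in Step 2 of the proof of Theorem 4, and repeat Step 3 with $\exp(y_i)=\pi_i^{1/r}/x_i$. The three edge contributions are unchanged. Young's inequality gives (12) with $\gamma_k=1$ and $c_k=\|v_k\|_{s_k}\|w_k\|_{r_k'}$. This $c_k$ is the $\ell_{r_k}\to\ell_{s_k}$ norm of $v_kw_k^T$, so Step 4 produces an admissible $\Delta^\star$ satisfying (9). Thus $\lambda(A_{\Delta^\star}(u))\ge0$ on $\mathcal U$, which proves (14).

If (18) holds but no such $r$ exists, then $\min_ks_k=1$ or $\max_kr_k=\infty$. Use the exponents $\min(r_k,r)$ and $\max(s_k,r)$, and let $r\to1$ or $r\to\infty$, respectively. The uncertainty sets converge in the Hausdorff metric, and $\lambda$ is uniformly continuous on compact sets. Hence (14) passes to the limit.

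*Necessity.* Let $r_k>s_l$, so that $\chi:=2^{1+1/r_k-1/s_l}<2$. Take $\mathcal U=\{u\ge0:u_1+u_2=2\}$, and disconnect all blocks other than $k$ and $l$. In each case below, every plant is stabilized by some dose, but no dose stabilizes all plants. By compactness, the right side of (14) is then negative, while the left side is nonnegative.

If $k=l$, choose the data so that $A_\Delta(u)=H-\operatorname{diag}(u_1,u_2)$, where $H$ is the leading $2\times2$ submatrix of $\Delta_k$. By Hölder's inequality, the entries of $H$ sum to at most $\chi$. Some $u\in\mathcal U$ therefore strictly exceeds the vector of row sums of $H$, and this dose is stabilizing by Proposition 1. On the other hand, each $u\in\mathcal U$ has a component $u_i\le1$. It does not stabilize the plant whose only nonzero entry is $H_{ii}=1$.

If $k\ne l$, choose the data so that the closed loop is

$$
\dot x_i=-u_ix_i+\eta_ix_3\quad(i=1,2),\qquad\dot x_3=-x_3+\delta_1x_1+\delta_2x_2,
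$$

where $\eta_i=(\Delta_l)_{i1}$ and $\delta_i=(\Delta_k)_{1i}$. This system is Hurwitz exactly when $u>0$ and $\sum_i\delta_i\eta_i/u_i<1$. Hölder's inequality gives $\|\delta\|_1\|\eta\|_1\le\chi$. Some $u\in\mathcal U$ therefore has $u_i>\|\delta\|_1\eta_i$ for both $i$, and this dose is stabilizing. A dose with $u_i\le1$ does not stabilize the plant whose only nonzero entries are $\delta_i=\eta_i=1$. ■

Condition (18) covers entrywise bounds ($r_k=1$, $s_k=\infty$) and every common induced norm ($r_k=s_k=r$). It fails, for instance, when one block is bounded in the spectral norm and another in the induced $\ell_1$ norm.

## VII. Example

A strain $x_3$ produces two treatable mutants, which revert at uncertain rates:

$$
\dot x_1=-u_1x_1+x_3,\qquad\dot x_2=-u_2x_2+8x_3,\qquad\dot x_3=-ax_3+\delta_1x_1+\delta_2x_2.
$$

Let $a>0$, $\delta_1^2+\delta_2^2\le1$ and $\mathcal U=\{u\ge0:u_1+u_2=1\}$. Then $\mu(u)=a^{-1}(u_1^{-2}+64u_2^{-2})^{1/2}$. Its minimum is $5\sqrt5/a$, attained at $u=(1/5,4/5)$. The worst perturbation for a given dose is proportional to $(1/u_1,8/u_2)$, so it varies with the dose.

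If $\delta\ge0$ is known, the infimum of the loop gain over the doses is $(\sqrt{\delta_1}+\sqrt{8\delta_2})^2/a$. At $\delta^\star=(1,2)/\sqrt5$ this equals $5\sqrt5/a$, as Theorem 6 predicts.

At the threshold $a=5\sqrt5$, the certificate (9) can be checked by hand. For the plant $\delta^\star$, any $x>0$ and any $u(t)\in\mathcal U$,

$$
\begin{aligned}
\frac{d}{dt}\big(a\log(x_1x_2)+\log x_3\big)&=-2a+\Big(\frac{ax_3}{x_1}+\frac{x_1}{\sqrt5\,x_3}\Big)+\Big(\frac{8ax_3}{x_2}+\frac{2x_2}{\sqrt5\,x_3}\Big)\\
&\ge-10\sqrt5+2\sqrt5+8\sqrt5=0.
\end{aligned}
$$

No therapy with values in $\mathcal U$ drives this plant to zero from a positive state. Enclosing the uncertainty in an entrywise box would give the sufficient condition $a>9+4\sqrt2\approx14.66$ for robust stabilizability. The exact condition is $a>5\sqrt5\approx11.18$.

## VIII. Conclusion and Outlook

For the uncertain positive systems of [1], we have strengthened convexity to a minimax theorem and an exact second-order cone representation of polynomial size. Under the conditions of Theorem 6, neither time variation, feedback nor knowledge of the plant improves the long-run worst case.

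These results concern worst-case values. Adaptation may still help during a transient or on a plant that is not the worst one. We also make no claim that (7) is faster to solve in practice than the smaller logarithmic form (7a), (10). It remains open whether an exact second-order cone description of nearly linear size exists.
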